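# Community detection thresholds and the dimension of the degree distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiomoko Ali and Couillet located the phase transition of normalized modularity matrices in a dense block model whose unobserved node weights are drawn from a law $\mu$. In this article, we determine when another method can remove this transition altogether. If the classes have unequal mean affinities, the answer depends on the structure of $\mu$ at scale $n^{-1/2}$. We prove that a detectability threshold exists if and only if the log-weights have MMSE dimension one. It exists for almost all graph sizes, in logarithmic density, if and only if $\mu$ has information dimension one. For atomic or Cantor-type weights, the slope of the degree histogram detects communities at every positive signal strength. At weak signal, the fraction of the degree information that survives the unknown weights is the codimension of $\mu$. The impossibility results rest on a Gaussian equivalent of the graph, valid for every $\mu$ and every affinity matrix. For two equiprobable classes we also obtain the exact threshold.

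## 1. Introduction and Motivations

Community detection in large random graphs often undergoes a phase transition: below a critical contrast between the classes, no algorithm beats a blind guess. Spectral methods are commonly judged by how close they come to this point.

Tiomoko Ali and Couillet [1] study a dense version of the degree-corrected stochastic block model (DCSBM) of [2]. Node $i$ has a class $g_i\in\{1,\dots,K\}$ and an unobserved weight $q_i\sim\mu$. Edges appear independently with probabilities

$$P_{ij}=q_iq_j\Big(1+\frac{M_{g_ig_j}}{\sqrt n}\Big).\tag{1}$$

Let $\mathbf c$ be the vector of class proportions and $\bar{\mathbf M}=(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\sf T})\mathbf M$. They show that the $\alpha$-normalized modularity matrix has an informative isolated eigenvalue when an eigenvalue of $\bar{\mathbf M}$ exceeds some $\tau^\alpha>0$ in modulus, and they tune $\alpha$ to minimize $\tau^\alpha$. We ask how far below this threshold an arbitrary method can go.

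The difficulty comes from a part of $\mathbf M$ that the eigenvalues of $\bar{\mathbf M}$ ignore. A term $\mathbf h\mathbf 1^{\sf T}+\mathbf 1\mathbf h^{\sf T}$ acts like a multiplication of the weights of class $a$ by $1+h_a/\sqrt n$. It moves each degree by an amount comparable to its standard deviation. Such a term is present whenever $\mathbf M\mathbf c$ is not constant, for instance when $\mathbf M$ is a nonzero multiple of the identity and the classes are unequal. It can be exploited only if a slightly shifted weight can be told from an unshifted one.

Earlier analyses do not meet this question. With constant weights, the information-theoretic limits are known under equal expected degrees [3, 4], and unequal degrees are known to destroy the transition [5, 6]. The impossibility result of [7] for the sparse DCSBM concerns two symmetric classes. The closest work is that of Guionnet, Ko, Krzakala and Zdeborová [8], who compute the free energy of a dense DCSBM conditionally on the weights. For the associated spiked matrix model, with known variance profile and centered signal, a spectral method was proposed in [9] and analyzed in [10, 11]. Matching lower bounds appear in [12]. However, revealing the weights makes the shift visible for every $\mu$, while centering the signal removes it.

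We keep the weights hidden, let $\mathbf M$ be arbitrary, and obtain the following.

- The graph carries the same information on the classes, up to $o(n)$, as a centered spiked matrix together with one noisy copy of each shifted weight (Theorem 1).
- When $\mathbf M\mathbf c$ is not constant, a threshold exists exactly when the weight law has full dimension, in a sense made precise in Theorem 3. Having a density is sufficient but not necessary.
- Otherwise, an algorithm that only reads the degrees works at arbitrarily weak signal, for infinitely many $n$. For atomic or Cantor-type laws it works for all large $n$ (Proposition 1 and Corollary 2).
- At weak signal, the information per node is proportional to one minus the dimension of $\mu$ (Theorem 4).

*Notations:* $\mathcal D(\mathbf v)$ is the diagonal matrix built from $\mathbf v$. The adjacency matrix is $\mathbf A$ and the degrees are $d_i$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. The letters $Z,Z_i,Z_{ij}$ denote independent standard Gaussian variables, with density $\gamma$. We write $m_k=\int q^k\,d\mu$. The logarithmic average of a sequence is $\mathrm{Av}_N\,a_n=(\log N)^{-1}\sum_{n\le N}a_n/n$, where the finitely many $n$ for which (1) is undefined are omitted.

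## 2. Preliminaries

This section sets up the model and the performance measures, and then states the Gaussian equivalent. The model is that of [1], with labels drawn at random.

**Assumption 1.** The integer $K\ge2$, the symmetric matrix $\mathbf M$ and the positive probability vector $\mathbf c$ are fixed. The labels $g_i$ are i.i.d. with law $\mathbf c$. Independently, the weights $q_i$ are i.i.d. with law $\mu$ supported in $[q_-,q_+]\subset(0,1)$. Only $\mathbf A$ is observed.

Split the affinities as

$$\mathbf M=\mathbf M^0+\mathbf h\mathbf 1^{\sf T}+\mathbf 1\mathbf h^{\sf T},\qquad \mathbf h=\mathbf M\mathbf c-\tfrac12(\mathbf c^{\sf T}\mathbf M\mathbf c)\mathbf 1,$$

so that $\mathbf M^0\mathbf c=0$. The spectral transition of [1] depends on $\mathbf M$ only through $\mathbf M^0$.

Let $\nu$ be the law of $s_i=\log q_i$, and define

$$F(s,s')=\frac{e^{s+s'}}{1-e^{s+s'}},\qquad \phi(s)=\int F(s,s')\,\nu(ds').$$

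Arguments outside $[\log q_-,\log q_+]$ are clamped to this interval. Both functions are then Lipschitz and bounded away from $0$ and $\infty$. Let $F_+=\max F$, and let $\|F\|$ be the norm of the integral operator with kernel $F$ on $L^2(\nu)$. We measure the strength of the centered signal by

$$\Lambda=\max_{a,b}|M^0_{ab}|,\qquad \rho=\Lambda^2\|F\|.$$

The overlap of an estimate $\hat g$ is

$$\mathrm{Ov}(\hat g)=\frac1{K-1}\max_{\pi}\frac1n\sum_{i=1}^n\Big(\frac{\mathbb 1\{\pi(\hat g_i)=g_i\}}{c_{g_i}}-1\Big),$$

where $\pi$ ranges over permutations of the classes. For equal proportions this is the measure used in [1]. Let $\mathrm{Ov}_n\ge0$ be the supremum of $\mathbb E\,\mathrm{Ov}(\hat g)$ over all randomized estimators, which may know $\mu$, $\mathbf c$ and $\mathbf M$. We also use the information per node on a sample of nodes:

$$\mathcal I_n(\varepsilon)=\frac1\ell\,I(g_1,\dots,g_\ell;\mathbf A),\qquad \ell=\lceil\varepsilon n\rceil,\quad 0<\varepsilon\le\tfrac12 .$$

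The fine structure of $\mu$ enters through

$$\mathcal J(\sigma)=\mathbb E\big[\,\mathbb E[Z\mid s+\sigma Z]^2\big]=1-\frac{\mathbb E\,\mathrm{Var}(s\mid s+\sigma Z)}{\sigma^2}\in[0,1],\qquad s\sim\nu .$$

This is $\sigma^2$ times the Fisher information of $s+\sigma Z$. It is small when $\nu$ looks flat at scale $\sigma$. The limit of $1-\mathcal J(\sigma)$ as $\sigma\to0$, when it exists, is the *MMSE dimension* of Wu and Verdú [13]. The *information dimension* is $d_\mu=\lim_{r\to\infty}H(\lfloor rq\rfloor)/\log r$, when it exists. The next lemma gives the known link between the two [13] in the form we need.

**Lemma 1.**

(a) For $\sigma\le\sigma'$, we have $\mathcal J(\sigma')\le(\sigma'/\sigma)^2\mathcal J(\sigma)$ and $|\mathcal J(\sigma')-\mathcal J(\sigma)|\le(\sigma'/\sigma)^2-1$.

(b) For each fixed $a>0$,
$$\mathrm{Av}_N\,\mathcal J(a/\sqrt n)=1-\frac{H(\lfloor\sqrt N q\rfloor)}{\log\sqrt N}+o(1).$$

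Our first result separates the two parts of $\mathbf M$.

**Theorem 1 (Gaussian equivalent).** Let Assumption 1 hold and define

$$V_i=\log q_i+\frac1{\sqrt n}\Big(h_{g_i}+\frac{Z_i}{\sqrt{\phi(s_i)}}\Big),\qquad Y_{ij}=\sqrt{\frac{F(V_i,V_j)}{n}}\;M^0_{g_ig_j}+Z_{ij}\quad(i<j).$$

Then, for every function $G$ of $(g_1,\dots,g_n)$,

$$I(G;\mathbf A)=I(G;\mathbf V,\mathbf Y)+o(n).$$

The error is uniform in $G$ and in the law $\mu$ on $[q_-,q_+]$.

Given $\mathbf V$, the matrix $\mathbf Y$ is a spiked matrix with known profile, of the kind studied in [8–12]. The effect of hiding the weights is confined to the scalar channel $g_i\mapsto V_i$. We denote its mutual information by

$$j_n=I(g_1;V_1).$$

## 3. Main Results

### 3.1. Phase transition

When $\rho<1$, the matrix $\mathbf Y$ amplifies the scalar information by at most a constant factor.

**Theorem 2 (Subcritical information).** Let Assumption 1 hold with $\rho<1$, and put $w_+=1+\Lambda^2F_+/(1-\rho)$. For fixed $\varepsilon$,

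$$j_n-o(1)\le\mathcal I_n(\varepsilon)\le w_+\big(j_n+\Lambda^2F_+\,\varepsilon\big)+o(1).$$

Moreover $\mathrm{Ov}_n\le C\sqrt{j_n}+o(1)$ for a constant $C$.

The condition $\rho<1$ holds once $\mathbf M$ is multiplied by a small enough factor. The next theorem therefore decides whether an undetectable phase exists.

**Theorem 3 (Existence of the transition).** Let Assumption 1 hold with $\rho<1$ and $\mathbf M\mathbf c$ not constant. Then

1. $\mathrm{Ov}_n\to0$ if and only if $\mathcal J(\sigma)\to0$ as $\sigma\to0$.
2. $\liminf_n\mathrm{Ov}_n>0$ if and only if $\liminf_{\sigma\to0}\mathcal J(\sigma)>0$.
3. $\mathrm{Av}_N\,\mathrm{Ov}_n\to0$ if and only if $d_\mu$ exists and equals $1$.

None of the three criteria involves $K$, $\mathbf c$ or $\mathbf M$. For two equiprobable classes, the range $\rho<1$ is sharp.

**Corollary 1 (Two classes).** Let $\mathbf c=(\frac12,\frac12)$. Let $\lambda=(M_{11}+M_{22}-2M_{12})/4$ be the nontrivial eigenvalue of $\bar{\mathbf M}$, and let $\tau_\star=\|F\|^{-1/2}$.

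- If $|\lambda|>\tau_\star$, then $\liminf_n\mathrm{Ov}_n>0$.
- If $|\lambda|<\tau_\star$, then $\mathrm{Ov}_n\to0$ if and only if $M_{11}=M_{22}$ or $\mathcal J(\sigma)\to0$.

The value $\tau_\star$ is the threshold found in [9–12] for a known profile, and the first item adapts the method of [9] to estimated weights. The second item says when that value is also the threshold of model (1).

### 3.2. Application 1: Clustering from the degree histogram

Suppose that the degree histogram has peaks of width of order $\sqrt n$. A class whose degrees are shifted upward is then over-represented on the falling side of each peak. This suggests the following procedure, which needs neither $\mu$, $\mathbf c$ nor $\mathbf M$.

**Algorithm 1** (with parameter $R\ge1$).

1. Set $U_i=\frac{\sqrt n}{R}\log\max(d_i,1)+Z_i$, using fresh Gaussian noise.
2. Put node $i$ in bin $\lfloor RU_i\rfloor$. Let $B_k$ be the number of nodes in bin $k$.
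3. Give the nodes of bin $k$ the label $1$ if $B_{k-1}>B_k$, and the label $2$ otherwise.

**Proposition 1.** Under Assumption 1, for each fixed $R$ the output satisfies

$$\mathbb E\,\mathrm{Ov}(\hat g)\ge\frac{\max_ah_a-\min_ah_a}{4(K-1)R}\,\mathcal J\Big(\frac R{\sqrt n}\Big)^{3/2}-\frac C{R^2}-o(1),$$

where $C$ does not depend on $R$.

No condition on $\rho$ is needed. The proposition applies even when $\mathbf M^0=0$, in which case every eigenvalue of $\bar{\mathbf M}$ vanishes.

### 3.3. Weak signals

Recall that $\mu$ is *exact dimensional* if $\log\mu([q-r,q+r])/\log r$ tends to a constant as $r\to0$, for $\mu$-almost every $q$. The constant then equals $d_\mu$ [17].

**Theorem 4 (Codimension law).** Let Assumption 1 hold with $\mu$ exact dimensional. Use the affinity matrix $\Delta\mathbf M$ in (1), with $\mathbf h$ still defined from $\mathbf M$. For small $\Delta>0$, every limit point of $\mathrm{Av}_N\,\mathcal I_n(\varepsilon)$ equals

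$$(1-d_\mu)\,\frac{\Delta^2}{2}\,\mathrm{Var}(h_{g_1})\int\phi\,d\nu+O(\Delta^3+\varepsilon\Delta^2).$$

An observer who knew $q_i$ would obtain from $V_i$ the same leading term without the factor $1-d_\mu$. On average over graph sizes, hiding the weights thus destroys exactly a fraction $d_\mu$ of the weak-signal information.

### 3.4. Application 2: Examples

**Corollary 2.** Assume the hypotheses of Theorem 3.

(a) If $\mu$ has a density, then $\mathrm{Ov}_n\to0$.

(b) If $\mu$ has an atom, then $\liminf\mathrm{Ov}_n>0$.

(c) Let $\log q=a+b\sum_{k\ge0}\pm\beta^k$ with independent fair signs, $b>0$ and $0<\beta<1$. Then $\mathrm{Ov}_n\to0$ if $d_\mu=1$, and $\liminf\mathrm{Ov}_n>0$ otherwise.

(d) There is a singular $\mu$ for which $\mathrm{Ov}_n\to0$.

(e) There is a $\mu$ for which $\liminf\mathrm{Ov}_n=0<\limsup\mathrm{Ov}_n$.

The laws in (c) are Bernoulli convolutions, which are exact dimensional [18]. Their dimension is below one in the Cantor case $\beta<\frac12$, and also for $\beta=(\sqrt5-1)/2$ [19]. It equals one for every transcendental $\beta\in(\frac12,1)$ [20]. The existence of a detectability threshold can therefore depend on the arithmetic nature of a parameter of $\mu$.

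**Remark 1 (An experiment of [1]).** Section 3.4.1 of [1] takes $\mathbf c=(0.8,0.2)$, $\mu=\frac34\delta_{0.2}+\frac14\delta_{0.8}$ and $\mathbf M=\Delta\mathbf I_2$. Its theoretical curve for $\alpha=\frac12$ stays at chance level up to $\Delta=9$.

The degrees separate the two weight values. Among nodes of weight $q$, the central limit theorem shows that $\sqrt n\log d_i$ is asymptotically Gaussian up to a common shift. Its variance is $(m_1-qm_2)/(qm_1^2)$, and the two class means are $0.6\Delta$ apart. Thresholding at the midpoint gives a limiting overlap of about $0.65$ at $\Delta=9$. By (a), spreading each atom over an arbitrarily short fixed interval restores an undetectable phase at small $\Delta$.

## 4. Concluding Remarks

We have determined when the transition computed in [1] can be removed. For classes with unequal mean affinities, it can be removed entirely if $\mu$ has an atom or is a Cantor-type law as in Corollary 2(c). If $\mu$ has a density, no method removes it. For two equiprobable classes the limit is then $\tau_\star$.

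For a graph of a given size, what matters is the shape of $\mu$ at scale $n^{-1/2}$. Simulations with a few distinct weights and unequal classes can therefore be much easier than simulations with a nearby smooth law, although the limiting spectra are almost the same.

Outside the case of two equiprobable classes, we do not claim that $\rho<1$ is sharp. Theorem 1 holds at every signal strength, so the remaining question about mutual information concerns a Gaussian model with scalar side information. We also make no optimality claim for Algorithm 1. Combining it with a message passing method is a natural next step.

## 5. Proofs

### Preliminaries

Constants $C$ depend only on $q_\pm$, $\mathbf c$ and $\mathbf M$, and on $1-\rho$ where $\rho<1$ is assumed. We use three standard devices: edge-by-edge Gaussian replacement as in [3, 8], the I-MMSE identity [14], and decorrelation by revealing labels [15]. The next two lemmas are proved in the Appendix.

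**Lemma 2.** Let $X$ and $U$ be bounded, with $X,U,Z$ independent. Let $p$ be the density of $X+Z$, and let $J=\int p'^2/p$.

(a) If $|U|\le\eta\le1$, then $I(U;X+U+Z)=\frac J2\mathrm{Var}\,U+O(\eta^3)$, with an absolute constant.

(b) If $U=u_g$ with $g\sim\mathbf c$, then $I(g;X+U+Z)\le J\max_{a,b}(u_a-u_b)^2/\min_ac_a$.

(c) $\|p'\|_1\ge J^{3/2}/\sqrt3$ and $\|p''\|_1\le1$.

For $X=s/\sigma$ with $s\sim\nu$, we have $J=\mathcal J(\sigma)$. For $X=0$, we have $J=1$.

**Lemma 3.** Keep the function $\phi$ fixed, and let $s_1$ have any law on a closed subinterval $T$ of $[\log q_-,\log q_+]$. Let $0<\phi_-<\min_T\phi$ and $\phi_+>\max_T\phi$. Define $V^\pm$ like $V_1$, with $\phi(s_1)$ replaced by $\phi_\pm$. Then

$$I(g_1;V^-)-o(1)\le I(g_1;V_1)\le I(g_1;V^+)+o(1).$$

### 5.1. Gaussian equivalent

Let $\xi=(g_i,s_i)_{i\le n}$ and $t_i=s_i+h_{g_i}/\sqrt n$. Fix a large constant $L$.

*Step 1: revealing the shifted weights coarsely.* Both experiments provide an estimate $\hat t_i$ with $\mathbb E|\hat t_i-t_i|\le C/\sqrt n$. For the graph, take $\log(d_i/(nm_1))$, clamped. For the Gaussian model, take $V_i$.

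Cut $\mathbb R$ into cells of length $L/\sqrt n$ with a uniformly random offset. The indices of the cells containing $t_i$ and $\hat t_i$ differ by an integer of mean absolute value at most $C/L$. Fix an offset for which this holds in both experiments, with $2C$ in place of $C$. By exchangeability it holds for every $i$.

Let $\bar t_i$ be the left endpoint of the cell of $t_i$. An integer variable of mean absolute value $\eta\le1$ has entropy $O(\sqrt\eta)$. Hence

$$H(\bar{\mathbf t}\mid\mathbf A)+H(\bar{\mathbf t}\mid\mathbf V)\le Cn/\sqrt L.$$

Revealing $\bar{\mathbf t}$ thus changes either side of the theorem by at most $Cn/\sqrt L$. For either observation $O$,

$$I(G;O,\bar{\mathbf t})=I(G;\bar{\mathbf t})+I(\xi;O\mid\bar{\mathbf t})-I(\xi;O\mid\bar{\mathbf t},G).$$

It therefore suffices to prove, for $\mathcal B=\bar{\mathbf t}$ and for $\mathcal B=(\bar{\mathbf t},G)$, that

$$I(\xi;\mathbf A\mid\mathcal B)=I(\xi;\mathbf V,\mathbf Y\mid\mathcal B)+O_L(\sqrt n).\tag{2}$$

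Put $u_i=\sqrt n(t_i-\bar t_i)\in[0,L)$, $F_{ij}=F(\bar t_i,\bar t_j)$ and $\phi_i=\phi(\bar t_i)$. Given $\bar{\mathbf t}$, the $u_i$ are independent.

*Step 2: replacing the edges.* With $p_{ij}=e^{\bar t_i+\bar t_j}$ and $\theta_{ij}=u_i+u_j+M^0_{g_ig_j}$,

$$P_{ij}=p_{ij}\big(1+\theta_{ij}/\sqrt n+O_L(1/n)\big).$$

Expand the binary entropy to second order at $p_{ij}$. Under any law of $\xi$ compatible with $\bar{\mathbf t}$, this gives

$$I(\xi;A_{ij})=\frac{F_{ij}}{2n}\mathrm{Var}\,\theta_{ij}+O_L(n^{-3/2}).$$

By Lemma 2(a), the observation $\sqrt{F_{ij}/n}\,\theta_{ij}+Z_{ij}$ satisfies the same formula. Replace the edges one at a time, applying both formulas to the law of $\xi$ given $\mathcal B$ and all other current observations. At a total cost $O_L(\sqrt n)$, the graph is replaced by the vector

$$\Theta_1(\xi)=\big(\sqrt{F_{ij}/n}\;\theta_{ij}\big)_{i<j}$$

observed in standard Gaussian noise.

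*Step 3: freezing the profile.* The same argument replaces $F(V_i,V_j)$ by $F_{ij}$ in $\mathbf Y$. The cost is $O_L(\sqrt n)$, because $\mathbb E|F(V_i,V_j)-F_{ij}|=O_L(n^{-1/2})$.

Given $\xi$, the variable $\sqrt{n\phi_i}(V_i-\bar t_i)$ is Gaussian with bounded mean $\sqrt{\phi_i}\,u_i$ and variance $1+O_L(n^{-1/2})$. We now set this variance to one. Under any law of $\xi$, the densities $f$ and $\tilde f$ before and after the change satisfy

$$|f(y)-\tilde f(y)|\le C_Ln^{-1/2}e^{-y^2/4},\qquad |\log f(y)|+|\log\tilde f(y)|\le C_L(1+y^2).$$

Their differential entropies therefore differ by $O_L(n^{-1/2})$, and the same holds given $\xi$. Changing the coordinates one at a time costs $O_L(\sqrt n)$. Thus $(\mathbf V,\mathbf Y)$ is replaced by the vector

$$\Theta_2(\xi)=\Big((\sqrt{\phi_i}\,u_i)_i,\ \big(\sqrt{F_{ij}/n}\;M^0_{g_ig_j}\big)_{i<j}\Big)$$

observed in standard Gaussian noise.

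*Step 4: interpolation.* For $r\in[0,1]$, let $I(r)$ be the information on $\xi$, given $\mathcal B$, in a noisy observation of $(\sqrt r\,\Theta_1,\sqrt{1-r}\,\Theta_2)$. Let $\xi'$ be an independent sample from the posterior. By the I-MMSE identity,

$$4I'(r)=\mathbb E\big[\|\Theta_1(\xi)-\Theta_1(\xi')\|^2-\|\Theta_2(\xi)-\Theta_2(\xi')\|^2\big].$$

Write $\delta_i=u_i-u_i'$ and $D_{ij}=M^0_{g_ig_j}-M^0_{g_i'g_j'}$. The expression in brackets equals

$$\sum_i\delta_i^2\Big(\frac1n\sum_{j\ne i}F_{ij}-\phi_i\Big)+2\sum_i\delta_i\,\frac1n\sum_{j\ne i}F_{ij}D_{ij}+\frac1n\sum_{i\ne j}F_{ij}\delta_i\delta_j.\tag{3}$$

We have $F_{ij}=F(s_i,s_j)+O_L(n^{-1/2})$. Since the labels are independent of the weights and $\mathbf M^0\mathbf c=0$, a variance computation gives

$$\mathbb E\Big|\frac1n\sum_{j\ne i}F_{ij}-\phi_i\Big|+\mathbb E\Big|\frac1n\sum_{j\ne i}F_{ij}M^0_{g_ig_j}\Big|=O_L(n^{-1/2}).$$

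The same bound holds with $g'$, because $(\xi',\bar{\mathbf t})$ has the law of $(\xi,\bar{\mathbf t})$. As $|\delta_i|\le L$, the first two terms of (3) have expectation $O_L(\sqrt n)$.

For the third term, write $F_{ij}=\sum_{k\ge1}\bar q_i^{\,k}\bar q_j^{\,k}$, where $\bar q_i\le q_+$ is $e^{\bar t_i}$ after clamping. Conditioning reduces variance on average, so

$$\mathbb E\Big(\sum_i\bar q_i^{\,k}\delta_i\Big)^2\le2\,\mathbb E\,\mathrm{Var}\Big(\sum_i\bar q_i^{\,k}u_i\,\Big|\,\bar{\mathbf t}\Big)\le2nL^2q_+^{2k}.$$

Summing over $k$ and removing the diagonal shows that the third term has expectation $O_L(1)$.

Hence $|I(1)-I(0)|=O_L(\sqrt n)$, which gives (2). Letting $n\to\infty$ and then $L\to\infty$ proves Theorem 1. ∎

### 5.2. Subcritical information

By Theorem 1, we may compute $\mathcal I_n(\varepsilon)$ from $(\mathbf V,\mathbf Y)$. The lower bound follows by discarding $\mathbf Y$.

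*Upper bound.* Fix $0\le k<\ell$ and let $O_k=(\mathbf V,\mathbf Y,g_1,\dots,g_k)$. For $i>k$, define the bounded variables

$$\kappa_i=\mathrm{KL}\big(\mathbb P(g_i\in\cdot\mid O_k)\,\|\,\mathbf c\big),\qquad\kappa_i^0=\mathrm{KL}\big(\mathbb P(g_i\in\cdot\mid V_i)\,\|\,\mathbf c\big).$$

Then $\mathbb E\kappa_i^0=j_n$. By the chain rule, the quantity to be bounded is the average over $k$ of $I(g_{k+1};O_k)=\mathbb E\kappa_{k+1}$.

Condition on $\mathbf V$. The label $g_i$ is then independent of the revealed labels and of the entries of $\mathbf Y$ that do not involve $i$. Reveal the remaining entries one at a time. Apply Lemma 2(a) to $Y_{ij}$, with and without conditioning on $g_i$, and subtract. The information gained on $g_i$ is at most

$$\frac{F(V_i,V_j)}{2n}\,\mathbb E\Big[\mathbb E[M^0_{g_ig_j}\mid O_k,g_i]^2\,\Big|\,\mathbf V\Big]+O(n^{-3/2}).$$

Here we bounded a variance by a second moment and enlarged the inner conditioning by Jensen's inequality.

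For $j\le k$, the inner square is at most $\Lambda^2$. For $j>k$, let $\pi$ be the law of $g_j$ given $(O_k,g_i)$. Since $\mathbf M^0\mathbf c=0$, Pinsker's inequality gives

$$\mathbb E[M^0_{g_ig_j}\mid O_k,g_i]^2\le\Lambda^2\|\pi-\mathbf c\|_1^2\le2\Lambda^2\,\mathrm{KL}(\pi\|\mathbf c).$$

Given $O_k$, the mean of $\mathrm{KL}(\pi\|\mathbf c)$ is $\kappa_j$ plus the posterior mutual information between $g_i$ and $g_j$. Therefore

$$\mathbb E[\kappa_i\mid\mathbf V]\le\kappa_i^0+\frac{\Lambda^2}{n}\sum_{j>k}F(V_i,V_j)\,\mathbb E[\kappa_j\mid\mathbf V]+e_i.\tag{4}$$

The error $e_i$ is nonnegative, and by exchangeability

$$\mathbb Ee_i\le\Lambda^2F_+\big(\varepsilon+I(g_n;g_{k+1}\mid O_k)\big)+O(n^{-1/2}).$$

Since $\rho<1$, the Neumann series yields a solution $w\ge1$ of

$$w(v)=1+\Lambda^2\int F(v,s)\,w(s)\,\nu(ds).$$

It satisfies $\|w\|_{L^2(\nu)}\le1/(1-\rho)$, so $w$ is Lipschitz on $\mathbb R$ and $w\le w_+$. Moreover,

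$$\mathbb E\Big|\frac{\Lambda^2}n\sum_{i=1}^nw(V_i)F(V_i,V_j)-\big(w(V_j)-1\big)\Big|=O(n^{-1/2}).$$

Multiply (4) by $w(V_i)$, sum over $i>k$, and take expectations. In the nonnegative double sum, extend the range of $i$ to all nodes. The terms $\mathbb E[w(V_j)\kappa_j]$ then cancel on the two sides, leaving

$$\mathbb E\kappa_{k+1}\le w_+\big(j_n+\mathbb Ee_{k+1}\big)+O(n^{-1/2}).$$

The chain rule gives $\sum_{k<\ell}I(g_n;g_{k+1}\mid O_k)\le\log K$. Averaging over $k$ proves the upper bound.

*Overlap.* Take any estimator. After a random relabeling of the nodes, the pairs $(g_i,\hat g_i)$ are exchangeable. For each permutation of the classes, the average defining the overlap then differs from its restriction to $i\le\ell$ by $O(\ell^{-1/2})$ in $L^2$.

If $(g_1,\dots,g_\ell)$ were independent of $\hat g$, these $\ell$ summands would be bounded, centered and independent given $\hat g$. Hoeffding's lemma and the Donsker–Varadhan inequality thus give

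$$\mathbb E\,\mathrm{Ov}(\hat g)\le C\sqrt{\mathcal I_n(\varepsilon)+\ell^{-1}\log K!}+O(\ell^{-1/2}).$$

Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorem 2. ∎

### 5.3. Analysis of Algorithm 1

*Law of the scores.* Let $Q=\sum_jq_j$. By the law of large numbers, uniformly in $i$,

$$\mathbb E[d_i\mid\xi]=q_iQ\Big(1+\frac{(\mathbf M\mathbf c)_{g_i}+o_P(1)}{\sqrt n}\Big).$$

Given $\xi$, the degree $d_i$ is a sum of independent Bernoulli variables with mean of order $n$. A Taylor expansion of the logarithm and Hoeffding's inequality give

$$U_i=S+X_i+\frac{h_{g_i}+\zeta_i}{R}+Z_i,\qquad X_i=\frac{\sqrt n\,s_i}{R}.$$

The shift $S$ depends only on $\xi$. The errors satisfy $\max_i|\mathbb E[\zeta_i\mid\xi]|=o_P(1)$ and $\mathbb E[\zeta_i^2\mid\xi]\le C$.

Since $\|\gamma(\cdot-u)-\gamma+u\gamma'\|_1\le u^2/2$, the conditional density of $U_i-S$ equals

$$\gamma(\cdot-X_i)-\frac{h_{g_i}}R\gamma'(\cdot-X_i)$$

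up to an $L^1$ error $O(R^{-2})+o_P(1)$.

Let $p$ be the density of $X_1+Z$. The function $(nc_a)^{-1}\sum_{i:g_i=a}\gamma(\cdot-X_i)$ has mean $p$, and its integrated variance is $O(1/n)$. The $X_i$ lie in an interval of length $O(\sqrt n)$. By Cauchy–Schwarz and the Gaussian tails, its expected $L^1$ distance to $p$ is $O(n^{-1/4})$. The same holds for $\gamma'$ and $p'$.

*Bin counts.* Let $B_{a,k}$ be the number of nodes of class $a$ in bin $k$. Given $\xi$ and $A_{ij}$, the scores $U_i$ and $U_j$ are independent. Flipping $A_{ij}$ changes the law of each by $O(n^{-1/2})$ in total variation. The covariances of their bin indicators therefore sum over $k$ to $O(1/n)$, and

$$\sum_k\mathrm{Var}(B_{a,k}\mid\xi)\le Cn.$$

All but $o(1)$ nodes in expectation fall in a fixed set of $O_R(\sqrt n\log n)$ bins. Cauchy–Schwarz then gives $\sum_k|B_{a,k}-\mathbb E[B_{a,k}\mid\xi]|=o_P(n)$.

Let $p_k$ and $\beta_k$ be the integrals of $p(\cdot-S)$ and $-p'(\cdot-S)$ over $[k/R,(k+1)/R)$. Write $\simeq$ for equality of sequences in $k$ up to an $\ell^1$ error $O(R^{-2})+o_P(1)$. We have shown that

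$$\frac{B_{a,k}}{nc_a}\simeq p_k+\frac{h_a}{R}\beta_k.\tag{5}$$

Since $\|p''\|_1\le1$, we also have

$$p_{k-1}-p_k\simeq\frac{\beta_k}R,\qquad\sum_k|\beta_{k-1}-\beta_k|\le\frac1R,\qquad\sum_k|\beta_k|\ge\|p'\|_1-\frac1R.$$

Together with (5), the first two relations give $(B_{k-1}-B_k)/n\simeq\beta_k/R$.

*Conclusion.* Let $\chi_k=1$ if bin $k$ receives label $1$, and $\chi_k=-1$ otherwise. By the preceding relations and Lemma 2(c),

$$\sum_k\chi_k\beta_k\ge\frac{\mathcal J(R/\sqrt n)^{3/2}}{\sqrt3}-\frac CR-o_P(1).$$

Match label $1$ with a class $a$ maximizing $h$, and label $2$ with a different class $b$ minimizing it. By (5),

$$(K-1)\,\mathrm{Ov}(\hat g)\ge\frac12\sum_k\chi_k\Big(\frac{B_{a,k}}{nc_a}-\frac{B_{b,k}}{nc_b}\Big)-o_P(1)\ge\frac{h_a-h_b}{2R}\sum_k\chi_k\beta_k-\frac C{R^2}-o_P(1).$$

The overlap is bounded, so taking expectations proves Proposition 1. ∎

### 5.4. Dimension criteria

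*Proof of Theorem 3.* Take $\phi_+=2F_+$ in Lemma 3 and set $a=\phi_+^{-1/2}$. Lemma 2(b) gives $j_n\le C\mathcal J(a/\sqrt n)+o(1)$. Since $\mathbf h$ is not constant, Theorem 2 and Proposition 1 provide $c_0>0$ such that, for every fixed $R\ge1$,

$$\frac{c_0}{R}\,\mathcal J\Big(\frac R{\sqrt n}\Big)^{3/2}-\frac C{R^2}-o(1)\le\mathrm{Ov}_n\le C\,\mathcal J\Big(\frac a{\sqrt n}\Big)^{1/2}+o(1).\tag{6}$$

By Lemma 1(a), for every fixed $r>0$ the sequence $\mathcal J(r/\sqrt n)$ has the same upper and lower limits as $\mathcal J(\sigma)$. Taking $R$ large in (6) proves items 1 and 2.

If $d_\mu=1$, average the upper bound in (6), and use Jensen's inequality and Lemma 1(b). Otherwise, since the upper limit of $H(\lfloor rq\rfloor)/\log r$ is at most one, Lemma 1(b) shows that $\mathrm{Av}_N\,\mathcal J(R/\sqrt n)$ has a positive upper limit independent of $R$. Averaging the lower bound with $R$ large, and using Jensen's inequality again, proves item 3. ∎

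*Proof of Theorem 4.* For the matrix $\Delta\mathbf M$, we have $\Lambda=O(\Delta)$ and $w_+=1+O(\Delta^2)$. By Theorem 2, it suffices to evaluate $\mathrm{Av}_N\,j_n$.

Cut $[\log q_-,\log q_+]$ into finitely many short intervals $T_b$, at points that are not atoms of $\nu$. Discard the intervals of zero mass. The index of the interval containing $s_1$ is independent of $g_1$, and $V_1$ determines it with probability tending to one. Hence

$$j_n=\sum_b\nu(T_b)\,I(g_1;V_1\mid s_1\in T_b)+o(1).$$

By Lemmas 3 and 2(a), the conditional information for $T_b$ lies between the two values

$$\tfrac12\Delta^2\,\mathrm{Var}(h_{g_1})\,\phi_{b,\pm}\,\mathcal J_b\big((n\phi_{b,\pm})^{-1/2}\big)+O(\Delta^3)+o(1).$$

Here $\mathcal J_b$ is associated with $\nu$ conditioned on $T_b$, and the constant in $O(\Delta^3)$ does not depend on the partition. This conditioned law is exact dimensional with dimension $d_\mu$. By Lemma 1(b), the logarithmic average of the $\mathcal J_b$ factor tends to $1-d_\mu$. Refining the partition makes $\sum_b\nu(T_b)\phi_{b,\pm}$ tend to $\int\phi\,d\nu$. ∎

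### 5.5. Two classes

Encode the labels by $x_i=\pm1$. Then $M^0_{g_ig_j}=\lambda x_ix_j$, $\rho=(\lambda/\tau_\star)^2$ and $h_1-h_2=(M_{11}-M_{22})/2$. If $M_{11}=M_{22}$, then $j_n=0$. The second item of Corollary 1 thus follows from Theorems 2 and 3.

For the first item we use two published results.

**(F1)** [11, Theorem 2.12 and Corollary 2.3]. Let $\boldsymbol\Sigma$ be a symmetric block-constant $n\times n$ matrix with fixed positive values and finitely many blocks of positive limiting proportions. Suppose that $\|\boldsymbol\Sigma\|/n\to\rho>1$. Let $\mathbf G$ be symmetric with independent centered Gaussian entries of variances $(1+\mathbb 1\{i=j\})\Sigma_{ij}/n$. Put $\mathbf W=\mathbf G-\mathcal D(\boldsymbol\Sigma\mathbf 1/n)$ and $\mathbf S=\{\Sigma_{ij}x_ix_j/n\}$. Then

$$\lambda_{\max}(\mathbf W+\mathbf S)=1+o_P(1),\qquad\lambda_{\max}(\mathbf W)\le1-\frac{\min\Sigma_{ij}}{\max\Sigma_{ij}}(\sqrt\rho-1)^2+o_P(1).$$

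**(F2)** [16, edge universality]. Consider a deterministic symmetric matrix plus a sum of independent centered symmetric matrices $\mathbf Z_e$. Suppose that $\|\mathbf Z_e\|=O(n^{-1/2})$ and $\|\sum_e\mathbb E\mathbf Z_e^2\|=O(1)$. Suppose also that $\sum_e\mathbb E(\mathbf u^{\sf T}\mathbf Z_e\mathbf v)^2=O(1/n)$ for all unit vectors. Then its largest eigenvalue is within $o_P(1)$ of that of the Gaussian matrix with the same mean and covariance.

Take $\Sigma_{ij}=\lambda^2F(s_i,s_j)$. Approximating $F$ uniformly by block-constant kernels changes all the matrices in (F1) by an arbitrarily small amount in operator norm. Thus (F1) holds for this profile, with $\lambda_{\max}(\mathbf W)\le1-\eta+o_P(1)$ for some $\eta\in(0,1)$.

Fix $r$, and let $\mathbf P$ project onto the orthogonal complement of the vectors $(q_i^k)_i$, $1\le k\le r$. The leading eigenvector of $\mathbf W+\mathbf S$ has the form $\mathcal D(\mathbf x)\mathbf u$, with $\mathbf u$ independent of $\mathbf x$ given $\mathbf q$. It is therefore asymptotically orthogonal to those vectors, and

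$$\lambda_{\max}\big(\mathbf P(\mathbf W+\mathbf S)\mathbf P\big)\ge1-o_P(1).$$

By (F2), applied given $\xi$, this bound and the bound on $\lambda_{\max}(\mathbf W)$ persist when $\mathbf G$ is replaced by

$$\Big\{\frac{\lambda}{\sqrt n}\,\frac{A_{ij}-\mathbb E[A_{ij}\mid\xi]}{1-q_iq_j}\Big\},$$

whose off-diagonal variances are $(1+o(1))\Sigma_{ij}/n$. We now use $\mathbf W$ for this version.

Set $\hat q_i=d_i/(nm_1)$. Then $\|\hat{\mathbf q}-\mathbf q\|=O_P(1)$ and $\max_i|\hat q_i-q_i|=o_P(1)$. Define the observable matrix

$$\mathbf H=\Big\{\frac\lambda{\sqrt n}\,\frac{A_{ij}-\hat q_i\hat q_j}{1-\hat q_i\hat q_j}\Big\}-\lambda^2\,\mathcal D\big(\{\phi(\log\hat q_i)\}_i\big).$$

Define $\hat{\mathbf P}$ like $\mathbf P$, from the powers of $\hat{\mathbf q}$ up to $\min(r,|\mathrm{supp}\,\mu|)$. These powers are linearly independent in $L^2(\mu)$, so $\|\hat{\mathbf P}-\mathbf P\|=o_P(1)$.

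Up to an error of norm $O_P(1)$,

$$\mathbb E[\mathbf A\mid\xi]-\hat{\mathbf q}\hat{\mathbf q}^{\sf T}=\{\lambda q_iq_jx_ix_j/\sqrt n\}+\mathbf q\mathbf e^{\sf T}+\mathbf e\mathbf q^{\sf T},\qquad\|\mathbf e\|=O_P(1).$$

Expand $(1-\hat q_i\hat q_j)^{-1}=\sum_{k\ge0}\hat q_i^k\hat q_j^k$, and replace $\hat q$ by $q$ in these diagonal factors at a cost $o_P(1)$. The projection $\mathbf P$ annihilates the terms involving $\mathbf e$ for $k<r$. Hence

$$\|\hat{\mathbf P}\mathbf H\hat{\mathbf P}-\mathbf P(\mathbf W+\mathbf S)\mathbf P\|=O_P(q_+^{2r})+o_P(1).$$

Take $r$ large. With probability at least $\frac12$, the leading unit eigenvector $\mathbf v$ of $\hat{\mathbf P}\mathbf H\hat{\mathbf P}$ then satisfies

$$\frac\eta4\le\mathbf v^{\sf T}\mathbf S\mathbf v=\frac{\lambda^2}n\sum_{k\ge1}\Big(\sum_iv_iq_i^kx_i\Big)^2.$$

There are thus constants $k_0$ and $\delta>0$ such that $z_i=\sqrt n\,v_i\hat q_i^k$ satisfies $|\sum_iz_ix_i|\ge\delta n$ for some $k\le k_0$. Choose $k\le k_0$ at random and clip $z_i$ to $[-2/\delta,2/\delta]$. Since $\sum_iz_i^2\le n$, clipping changes the sum by at most $\delta n/2$. Independent signs with means $\delta z_i/2$ then have expected overlap at least $\delta^2/(8k_0)$. This proves Corollary 1. ∎

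### 5.6. Examples

We check the criteria of Theorem 3, using the fact that convolution does not increase Fisher information.

(a) Let $f$ be the density of $\nu$, and let $p$ be the density of $s/\sigma+Z$. For any smooth compactly supported $f_0$, we have $\|p'\|_1\le\|f-f_0\|_1+\sigma\|f_0'\|_1$. Lemma 2(c) gives $\mathcal J(\sigma)\to0$.

(b) Let $s_0$ be an atom of $\nu$. Put $z=(s+\sigma Z-s_0)/\sigma$ and $f=z\,\mathbb 1\{|z|\le1\}$. Then

$$\mathcal J(\sigma)\ge2\,\mathbb E[Zf]-\mathbb Ef^2\longrightarrow\nu(\{s_0\})\,\mathbb E[Z^2\mathbb 1\{|Z|\le1\}]>0.$$

(c) The variable $s$ is the sum of a copy of $\beta s$ and an independent variable. Hence $\mathcal J(\beta\sigma)\le\mathcal J(\sigma)$. With Lemma 1(a), this gives $\mathcal J(\sigma')\le\beta^{-2}\mathcal J(\sigma)$ for all $\sigma'\le\sigma$. Thus $\limsup\mathcal J\le\beta^{-2}\liminf\mathcal J$. By Lemma 1(b), $1-d_\mu$ lies between the lower and upper limits of $\mathcal J$, and the claim follows.

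(d) Let $s=a+b\sum_{k\ge1}\omega_k2^{-k}$, with independent bits and $\mathbb P(\omega_k=1)=\frac12+\frac1{4\sqrt k}$. This law is singular by Kakutani's theorem, since the squared biases are not summable.

Dropping the first $k$ digits gives $\mathcal J(2^{-k}\sigma)\le\mathcal J_k(\sigma)$, where $\mathcal J_k$ is associated with $b\sum_{j\ge1}\omega_{k+j}2^{-j}$. These variables converge in law to a uniform variable. By dominated convergence, $\mathcal J_k(\sigma)$ tends to the value for the uniform law, which is small for small $\sigma$ by (a). Lemma 1(a) covers the intermediate scales, so $\mathcal J\to0$.

(e) In the same construction, let $\omega_k$ be fair when $(2j)!\le k<(2j+1)!$ for some $j$, and zero otherwise. The argument of (d), along $k=(2j)!$, gives $\liminf\mathcal J=0$. Also $\liminf_rH(\lfloor rq\rfloor)/\log r=0$, so $\limsup\mathcal J=1$ by Lemma 1(b). This proves Corollary 2. ∎

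## Appendix A. Intermediary results

### A.1. Proof of Lemma 1

The Fisher information $\mathcal J(\sigma)/\sigma^2$ is nonincreasing in $\sigma$. The estimation error $\sigma^2(1-\mathcal J(\sigma))$ is nondecreasing. These two facts give (a).

By the I-MMSE identity, the derivative of $I(s;s+\sigma Z)$ with respect to $\log(1/\sigma)$ is $1-\mathcal J(\sigma)$. Both $H(\lfloor s/\sigma\rfloor\mid s+\sigma Z)$ and $I(s;s+\sigma Z\mid\lfloor s/\sigma\rfloor)$ are bounded, and the logarithm is bi-Lipschitz on $[q_-,q_+]$. Therefore

$$\int_\sigma^1\big(1-\mathcal J(u)\big)\frac{du}u=H(\lfloor q/\sigma\rfloor)+O(1).$$

Substitute $u=a/\sqrt n$, and use (a) to replace the integral by a sum. This gives (b). ∎

### A.2. Proof of Lemma 2

Let $\psi(y)=\mathbb E[Z\mid X+Z=y]=-p'(y)/p(y)$, and put

$$L_u(y)=\frac{p(y-u)}{p(y)}=\mathbb E\big[e^{uZ-u^2/2}\mid X+Z=y\big].$$

(a) For $|u|\le1$, Jensen's inequality gives $\|L_u-1\|_{L^3(p)}=O(|u|)$ and $\|L_u-1-u\psi\|_{L^2(p)}=O(u^2)$. On $[0,\infty)$, the function $\Psi(x)=x\log x-x+1$ equals $\frac12(x-1)^2+O(|x-1|^3)$. Hence

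$$I(U;X+U+Z)=\int p\,\big[\mathbb E\Psi(L_U)-\Psi(\mathbb EL_U)\big]=\frac12\int p\,\mathrm{Var}(L_U)+O(\eta^3)=\frac J2\mathrm{Var}\,U+O(\eta^3).$$

(b) Let $p_a=p(\cdot-u_a)$ and $\bar p=\sum_ac_ap_a$. Bounding relative entropy by the $\chi^2$ divergence gives

$$I(g;X+U+Z)\le\sum_{a,b}c_ac_b\int\frac{(p_a-p_b)^2}{\bar p}\le\frac4{\min_ac_a}\max_{a,b}\|\sqrt{p_a}-\sqrt{p_b}\|_2^2.$$

The claim follows from $\|(\sqrt p)'\|_2^2=J/4$.

(c) By Hölder's inequality, $J\le(\mathbb E|\psi|)^{2/3}(\mathbb E\psi^4)^{1/3}$. Here $\mathbb E|\psi|=\|p'\|_1$ and $\mathbb E\psi^4\le\mathbb EZ^4=3$. Finally, $\|p''\|_1\le\|\gamma''\|_1=4\gamma(1)<1$. ∎

### A.3. Proof of Lemma 3

We pass from $V^+$ to $V_1$, and from $V_1$ to $V^-$, by adding Gaussian noise of variance $|1/\phi(s_1)-1/\phi_\pm|/n$. In this variance, replace $s_1$ by the current observation clamped to $T$. The relative change of the variance is $O(n^{-1/2})$ in expectation. The joint law of the label and the output therefore changes by $O(n^{-1/2})$ in total variation.

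After the replacement, the operation uses only the current observation, so the data processing inequality applies. Mutual information with a variable taking $K$ values is uniformly continuous in total variation, which concludes the proof. ∎
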